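\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{thm}[propo]{Theorem}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\epsilon}
\def\hM{\widehat{M}}
\def\Err{{\rm Err}}
\def\cK{{\cal K}}
\def\cG{{\cal G}}
\def\cE{{\cal E}}
\def\cL{{\cal L}}
\def\cT{{\cal T}}
\def\cB{{\cal B}}
\def\cZ{{\cal Z}}
\def\bw{\bar{w}}
\def\cl{{\sf c}}
\def\ty{{\sf t}}

\begin{document}

\title{The Phase Transition in Matrix Completion\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an $m\times n$ matrix of fixed rank $r$ from $d\sqrt{mn}$ random entries, with $d$ constant. For a matrix of inner products of random unit vectors, we find the exact value of $d$ at which it becomes possible to beat the zero estimator. The result holds for every $r\ge 3$, every aspect ratio, and every level of Gaussian noise, including zero. Above the threshold a polynomial time algorithm succeeds, and below it every estimator fails. Without noise, the transition is at exactly $r\sqrt{mn}$ entries. This statement is false for $r=2$. We also find the exact threshold when only signs are observed, and we locate the noiseless threshold for Gaussian factors between $r\sqrt{mn}$ and $(r+2)\sqrt{mn}$. The lower bound is a conditional second moment argument, whose variational problem we solve with the sharp Hardy--Littlewood--Sobolev inequality.
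\end{abstract}

%============================================================
\section{Introduction}

Draw $u_1,\dots,u_m,v_1,\dots,v_n$ independently and uniformly from the unit sphere $S\subset\reals^r$, and form the $m\times n$ matrix
\begin{equation}
N=M+\sigma W\,,\qquad M_{ij}=\<u_i,v_j\>\,.\label{eq:Model}
\end{equation}
Here $\sigma\ge 0$, and $W$ has independent standard normal entries. The signal $M$ has rank $r$, bounded entries, and asymptotically equal nonzero singular values.

Each position is included in a set $E\subseteq[m]\times[n]$ independently with probability $p=d/\sqrt{mn}$. We are given $E$ and $N^E=(N_{ij})_{(i,j)\in E}$. The parameters $r,\sigma,d$ are fixed, while $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$. The best relative error is
\[
\Err_n=\inf_{\hM}\frac{\E\|\hM(E,N^E)-M\|_F^2}{\E\|M\|_F^2}\,,
\]
with no restriction on running time. The estimator $\hM=0$ has error one. We ask how many entries are needed to do better.

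Keshavan and Montanari \cite{KM10} found a sharp transition for a regularized spectral estimator, which in our normalization is at $d=r^2\sigma^2$. They announced that no estimator improves on it. In their regime both $d$ and $\sigma^2$ are of order $n$, so each row carries many weak observations. With a bounded number of accurate entries per row, the problem is different. The observations become nearly exact algebraic constraints, and an exhaustive search might use them where spectral methods fail. We show that this happens in rank two, and in no higher rank.

\subsection{Algorithm and main results}

Let $(T,Y)$ be distributed as $(M_{11},N_{11})$, and define
\[
f(y)=\E\{T\,|\,Y=y\}\,,\qquad \lambda_1=\E\{f(Y)^2\}\,.
\]
For $\sigma=0$ we have $\lambda_1=1/r$. We regard rows and columns as the vertices of a bipartite graph. The following algorithm depends on an odd length $\ell$ of order $\log n$ and a scalar $c_n>0$, both specified in Section \ref{sec:Above}.

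\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc PathSum} ( set $E$, entries $N^E$ )}\\
\hline
1:& Set $X_{ij}=f(N_{ij})$ for $(i,j)\in E$, and $X_{ij}=0$ otherwise;\\
2:& By color coding, compute an unbiased estimate $Z_{ij}$ of $\sum_\omega\prod_{e\in\omega}X_e$,\\
& where $\omega$ runs over self-avoiding paths of length $\ell$ from row $i$ to column $j$;\\
3:& Return $\hM=c_nZ$.\\
\hline
\end{tabular}
\end{center}

Estimators of this kind are well known \cite{HS17}. Our contribution is that their threshold cannot be improved.

\begin{thm}\label{thm:Main}
Let $r\ge 3$, $\sigma\ge 0$ and $\alpha\in(0,\infty)$.
\begin{itemize}
\item[(a)] If $d\lambda_1<1$, then $\Err_n\to 1$.
\item[(b)] If $d\lambda_1>1$, then {\sc PathSum} runs in polynomial time, and its relative error is bounded away from $1$ for large $n$.
\end{itemize}
In particular, without noise the threshold is $|E|=r\sqrt{mn}$.
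\end{thm}

The noiseless case also applies to other models for the factors.

\begin{coro}\label{coro:Gauss}
Let $r\ge 3$ and $\sigma=0$. Let the $u_i$ and $v_j$ be i.i.d. from any rotationally invariant law on $\reals^r$ with finite, nonzero second moment. If $d<r$, then $\Err_n\to1$. For the standard Gaussian law and $d>r+2$, a polynomial time estimator has relative error bounded away from $1$.
\end{coro}

Gaussian noise enters the proof through one family of inequalities. Let $\rho$ be the density of $T$, and let $P_k$ be its orthogonal (Gegenbauer) polynomials, normalized by $P_k(1)=1$. Then $\E P_k(T)^2=1/\nu_k$, where $\nu_k$ is the dimension of the space of spherical harmonics of degree $k$. For an arbitrary channel $T\mapsto Y$, set
\[
\lambda_k=\E\big\{\E\{P_k(T)|Y\}^2\big\}\,,\qquad \tau_k=\nu_k\lambda_k\in[0,1]\,.
\]
For $\tau\in(0,1]$, we say that the channel satisfies ${\sf C}(\tau)$ if
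\begin{equation}
\tau_k\le\frac{(\tau)_k}{k!}\equiv\prod_{j=0}^{k-1}\frac{j+\tau}{j+1}\qquad\mbox{for all }k\ge1\,.\label{eq:Cond}
\end{equation}
Every channel satisfies ${\sf C}(1)$.

\begin{thm}\label{thm:Channel}
Let $r\ge3$. Suppose the revealed entries of $M$ pass independently through a channel that has finite mutual information $I(T;Y)$, has $\tau_1>0$, and satisfies ${\sf C}(\tau_1)$. Then both conclusions of Theorem \ref{thm:Main} hold. This applies in particular to $Y={\rm sign}(T)$.
\end{thm}

Section \ref{sec:Examples} gives examples, including the failure in rank two, and Section \ref{sec:Proof} contains the proofs. We do not treat the critical point $d\lambda_1=1$ or unequal singular values. The exact threshold for Gaussian factors, inside $[r,r+2]$, also remains open.

\subsection{Related work}

Keshavan, Montanari and Oh \cite{KMO10} showed that $O(nr)$ entries give a small root mean square error. For exact completion, the order of the sample size was recently determined in \cite{Hariri,Yan}. These results hold up to constant factors. In the dense regime, the optimal error at fixed rank is known exactly \cite{LM19,Miolane}.

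For bounded $d$, Saade, Krzakala and Zdeborov\'a \cite{SKZ15} used the cavity method to predict that a spectral algorithm succeeds from $C(r)\,r\sqrt{mn}$ noiseless entries, with Gaussian factors and $C(r)\to1$. They left the information-theoretic transition as a question. Corollary \ref{coro:Gauss} shows that the constant $1$ is optimal. Rigorous thresholds for non-backtracking methods were obtained in \cite{BCN23,SM22}. They are of Kesten--Stigum type, like $d\lambda_1=1$, and our positive statements are variants of these results.

Matching lower bounds are known for binary labels \cite{MNS15,AB20,PW20}, which covers $r=1$. For block models with three or four communities they are known at large degree \cite{MSS23}, while with many communities the Kesten--Stigum threshold can be crossed \cite{BMNN16}. Continuous labels on trees were studied in \cite{EMP22}. We are not aware of a published matching lower bound for model (\ref{eq:Model}) with $r>1$ and bounded $d$.

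We borrow several ideas. The second moment method for sparse inference follows \cite{MNS15,BMNN16}. Optimizing a doubly stochastic kernel one row at a time goes back to Achlioptas and Naor \cite{AN05}. Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV15} related second moments on random regular graphs to operator norms. Conditioning a graph on its local neighborhoods is taken from Bordenave and Caputo \cite{BC15}. The analytic input is Lieb's inequality \cite{Lieb83}, in the form given by Beckner \cite{Beckner93}.

%============================================================
\section{Examples}\label{sec:Examples}

As $\sigma\to\infty$ we have $\lambda_1\sim1/(r^2\sigma^2)$, so the threshold approaches that of \cite{KM10}. For signs, $\lambda_1=(\E|T|)^2$. The table gives the critical values of $d$. Its last line is the value at which, for $m=n$, entries and parameters are equal in number.

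\begin{center}
\begin{tabular}{lcccc}
\hline
& $r=3$ & $r=4$ & $r=5$ & $r\to\infty$\\
\hline
Exact entries & $3$ & $4$ & $5$ & $r$\\
Signs only & $4$ & $9\pi^2/16$ & $64/9$ & $\sim\pi r/2$\\
Parameter count & $4$ & $6$ & $8$ & $\sim 2r$\\
\hline
\end{tabular}
\end{center}

For $r=2$ and $\sigma=0$ the formula would give $d=2$, which is wrong.

\begin{propo}
If $r=2$, $\sigma=0$ and $d>1$, then $\limsup\Err_n<1$.
\end{propo}
\begin{IEEEproof}
We use the classical fact that a generic cycle is globally rigid in one dimension. An entry reveals the angle between $u_i$ and $v_j$ up to sign. Around a cycle these angles add up to zero modulo $2\pi$, while any proper subset of them is independent and uniform. Almost surely, therefore, the signs on a cycle are determined up to a common flip.

Write $E=E_1\cup E_2$, with $E_1,E_2$ independent, $E_1$ of density larger than one, and $E_2$ of positive density. The giant component of $E_1$ survives the removal of a small fraction of the vertices \cite{BJR07}. Hence, with high probability, $E_1$ contains a tree of bounded degree and linear size. Some edge $e_0$ splits this tree into two parts, each with linearly many rows and columns. With high probability, $E_2$ contains a matching of linear size between the parts. Each of its edges closes a cycle through $e_0$, so all signs on these cycles are determined by the sign of $e_0$. This determines $M$ on a submatrix with $\Omega(n^2)$ entries, whose location is independent of $M$.
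\end{IEEEproof}

%============================================================
\section{Proof of Theorem \ref{thm:Main}}\label{sec:Proof}

We show that, below the threshold, the observations are almost independent of each other. There are four steps: $(i)$ Compare the numbers $\lambda_k$ with the eigenvalues of a Riesz potential; $(ii)$ Use this comparison to share the entropy of a vertex among its edges, in arbitrary proportions; $(iii)$ Choose the proportions from the graph, and bound a second moment for quantized observations; $(iv)$ Remove the quantization. Part (b) is proved last. From now on $r\ge3$.

Let $G$ be the bipartite multigraph with $n_E=\lfloor d\sqrt{mn}\rfloor$ independent uniform edges $e_1,\dots,e_{n_E}$. Each edge $e_k$ carries its own observation $Y_k$. Locally, $G$ converges to a Poisson Galton--Watson tree whose offspring means alternate between $d/\sqrt\alpha$ and $d\sqrt\alpha$. Information quantities are computed for fixed $G$. For a set $E'$ of edges, let $\Delta(E')$ be the relative entropy of $(Y_e)_{e\in E'}$ with respect to the product of its marginals. It is nondecreasing in $E'$, and
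\[
\Delta(G)=\sum_k\iota_k\,,\qquad\iota_k\equiv I(Y_k;Y_1,\dots,Y_{k-1})\,.
\]

\begin{propo}\label{propo:Reduction}
Assume $\E\{g(Y)|T\}=T$ for some square integrable $g(Y)$. If
\begin{equation}
\sum_k\E\min(\iota_k,1)=o(n)\label{eq:Goal}
\end{equation}
at density $d$, then $\Err_n\to1$ at every density $d_0<d$.
\end{propo}
\begin{IEEEproof}
Let $n_1=\lfloor\frac12(d_0+d)\sqrt{mn}\rfloor$, and let $\hM$ be the posterior mean given the first $n_1$ edges and their observations. Bernoulli sampling at density $d_0$ is obtained by drawing a Poisson number of edges and dropping repetitions. This number is below $n_1$ with high probability. Hence $\Err_n\ge1-r\,\E\hM_{11}^2-o(1)$.

By (\ref{eq:Goal}) there is $k=k(n)>n_1$ with $\iota_k\to0$ in probability. Since $e_k$ is a fresh uniform position, $\E\hM_{11}^2=\E\{\hM_{e_k}M_{e_k}\}=\E\{\hM_{e_k}g(Y_k)\}$. By Pinsker's inequality, $Y_k$ is asymptotically independent of $\hM_{e_k}\in[-1,1]$ in total variation. As $g(Y)$ is centered and square integrable, the last expectation tends to zero.
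\end{IEEEproof}

%------------------------------------------------------------
\subsection{The effect of noise}

We use two standard identities:
\begin{equation}
\big((1-t^2)\rho P_k'\big)'=-k(k+r-2)\rho P_k\,,\qquad
\frac{\nu_{j+1}}{\nu_j}=\frac{(2j+r)(j+r-2)}{(2j+r-2)(j+1)}\,.\label{eq:Gegenbauer}
\end{equation}

\begin{lemma}\label{lemma:Noise}
The channels $Y=T+\sigma W_{11}$ and $Y={\rm sign}(T)$ satisfy ${\sf C}(\tau_1)$. For the first one,
\begin{equation}
\tau_k\le\frac{1}{1+k(k+r-2)\sigma^2}\,.\label{eq:TauGauss}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For the first channel we may assume $\sigma>0$. Let $p_k=\sqrt{\nu_k}P_k$, $g(y)=\E\{p_k(T)|Y=y\}$ and $\phi(t)=\E g(t+\sigma W_{11})$. Then $\E\{p_k\phi\}=\E g(Y)^2=\tau_k$, and hence $\E\phi^2\ge\tau_k^2$. Since $\sigma\phi'(t)={\rm Cov}(g(t+\sigma W_{11}),W_{11})$, we have
\[
\sigma^2\,\E\phi'(T)^2\le\E\,{\rm Var}(g(Y)|T)\le\tau_k-\tau_k^2\,.
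\]
By (\ref{eq:Gegenbauer}) and Bessel's inequality, $\E\{(1-T^2)\phi'(T)^2\}\ge k(k+r-2)\tau_k^2$. This proves (\ref{eq:TauGauss}).

The best linear estimator of $T$ gives $\tau_1\ge1/(1+r\sigma^2)$. Therefore, for $k\ge2$,
\[
\tau_k\le\frac1{1+kr\sigma^2}\le\frac{\tau_1}{\tau_1+k(1-\tau_1)}
=\tau_1\prod_{j=1}^{k-1}\Big(1-\frac{1-\tau_1}{1+j(1-\tau_1)}\Big)\le\frac{(\tau_1)_k}{k!}\,.
\]

For signs, $\lambda_k=0$ if $k\ge2$ is even. For odd $k$, (\ref{eq:Gegenbauer}) gives $\sqrt{\lambda_k}=2\rho(0)|P_k'(0)|/(k(k+r-2))$. The values of the Gegenbauer polynomials at zero then yield $\lambda_{k+2}/\lambda_k=k^2/(k+r)^2$. Thus
\[
\frac{(k+2)\tau_{k+2}}{k\tau_k}=\frac{k(2k+r)}{(k+1)(2k+r-2)}\cdot\frac{(2k+r+2)(k+r-2)}{(2k+r)(k+r)}\cdot\frac{k+r-1}{k+r}\,.
\]
Each factor is at most one, so $\tau_k\le\tau_1/k\le(\tau_1)_k/k!$.
\end{IEEEproof}

For $g\in(0,1]$ define $\gamma_0(g)=1$ and
\[
\gamma_k(g)=\prod_{j=0}^{k-1}\frac{g+c_j}{1+gc_j}\,,\qquad c_j=\frac{j}{j+r-1}\,.
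\]
Each factor lies in $[c_j,1]$ and increases with $g$. For $\kappa\in(0,1)$ define $\beta_0=1$ and, for $k\ge1$,
\begin{equation}
\beta_k=\frac1\kappa\Big(1+\chi\,\frac{(k-1)(k+2)}{2(2k+1)^2}\Big)\,,\qquad
\chi=\begin{cases}(1-3\kappa)_+&\mbox{if }r=3,\\ 0&\mbox{if }r\ge4.\end{cases}\label{eq:Beta}
\end{equation}
The sequence $(\beta_k)_{k\ge1}$ is nondecreasing.

\begin{lemma}\label{lemma:Multipliers}
Let $\tau\in(0,1]$ and $\lambda=\tau/r$.
\begin{itemize}
\item[(a)] Condition ${\sf C}(\tau)$ implies $\lambda_k\le\gamma_k(\lambda)$ for all $k$.
\item[(b)] If $g,g'\le1$ and $gg'=\lambda^2$, then $\gamma_k(\lambda)^2\le\gamma_k(g)\gamma_k(g')$.
\item[(c)] For $\kappa\in(0,1)$ and $1\le k\le l$,
\[
\frac{2\gamma_k(\lambda)\gamma_l(\lambda)}{\gamma_k(\kappa\lambda^2)+\gamma_l(\kappa\lambda^2)}\le\frac{\gamma_k(\lambda)^2}{\gamma_k(\kappa\lambda^2)}\le\beta_k\,.
\]
\end{itemize}
\end{lemma}
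\begin{IEEEproof}
(a) We prove $\nu_k\gamma_k(\lambda)\ge(\tau)_k/k!$ factor by factor. The factors with $j=0$ are equal. For $j\ge1$ we need
\[
\frac{(2j+r)(j+r-2)}{2j+r-2}\cdot\frac{\tau+rc_j}{r+\tau c_j}\ge j+\tau\,.
\]
The left side is concave in $\tau$, so it suffices to check the endpoints. After clearing denominators, the inequality becomes $r-2\ge0$ at $\tau=0$, and $2j(r-3)(j+r-1)\ge0$ at $\tau=1$.

(b) The derivative of $\log\frac{g+c}{1+gc}$ with respect to $\log g$ is $(1-c^2)/(1+c^2+c(g+1/g))$. It is nondecreasing on $(0,1]$. Hence $\log\gamma_k$ is convex in $\log g$.

(c) Let $x_j$ and $y_j$ be the factors of $\gamma_\cdot(\lambda)$ and $\gamma_\cdot(\kappa\lambda^2)$. Since $\lambda\le1/3$,
\[
2(1-x_j)=\frac{2(1-\lambda)(1-c_j)}{1+\lambda c_j}\ge1-c_j\ge1-y_j\,.
\]
On $[0,1]^2$, the relation $y\ge2x-1$ is preserved by products, because $(2x-1)_+(2x'-1)_+\ge2xx'-1$. Multiplying over $k\le j<l$ gives the first inequality.

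For the second, suppose first that $r\ge4$. We have
\[
c(1+\lambda c)^2-(\lambda+c)^2=c(1-c)\big\{1-2\lambda-\lambda^2(c+1+1/c)\big\}\,.
\]
For $c\in[1/r,1]$, the braces are at least $1-3/r-1/r^2-1/r^3>0$. Thus $x_j^2\le c_j\le y_j$ for $j\ge1$, while $x_0^2/y_0=1/\kappa$.

Now let $r=3$. By the convexity in (b), $\gamma_k(\lambda)^2/\gamma_k(\kappa\lambda^2)$ is nondecreasing in $\lambda$. At $\lambda=1/3$ it equals $1/\kappa$ times
\[
\prod_{j=1}^{k-1}\Big(\frac{2j+1}{2j+3}\Big)^2\,\frac{9(j+2)+j\kappa}{9j+(j+2)\kappa}\,.
\]
Each factor is positive, decreasing and convex in $\kappa$, and so is the product. At $\kappa=0$ the product is $1+(k-1)(k+2)/(2(2k+1)^2)$. At $\kappa=1/3$ each factor is at most one, since this reduces to $8j^2+16j\ge18$. The bound follows.
\end{IEEEproof}

%------------------------------------------------------------
\subsection{The effect of the spherical prior}

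Integrals and $L^q$ norms on products of spheres refer to the uniform probability measure. We write $F_k$ for the degree $k$ harmonic component of a function on $S$, and $F_{kl}$ for the components of a function on $S^2$. A function is \emph{regular} if it is bounded above and below by positive constants.

For $w\in(0,1/2]$, let $\Gamma_w$ multiply $F_k$ by $\gamma_k(w/(1-w))$. For $w<1/2$ this is the Markov operator with kernel proportional to $|u-v|^{-2(r-1)w}$, and $\Gamma_{1/2}$ is the identity. The sharp Hardy--Littlewood--Sobolev inequality on the sphere and its dual \cite{Lieb83,Beckner93} state that
\begin{equation}
\<F,\Gamma_wF\>\le\|F\|_{1/(1-w)}^2\,,\qquad
\|\xi\|_{1/w}^2\le|\xi|_w^2\equiv\sum_k\frac{\|\xi_k\|_2^2}{\gamma_k(w/(1-w))}\,.\label{eq:HLS}
\end{equation}

Below, $w$ is the share of the entropy of a vertex that is given to one of its edges. Inequality (\ref{eq:HLS}) handles shares up to $1/2$. In a Poisson graph, a positive fraction of the vertices give more than half to one edge. For those we need the following bound on powers.

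\begin{lemma}\label{lemma:Power}
Let $0<w\le\bw<1/2$ and $a=\bw/w$. Define $\beta_k$ by (\ref{eq:Beta}) with $\kappa=\bw/(1-\bw)$. Then every regular $\xi$ on $S$ satisfies
\[
\sum_k\beta_k\|(\xi^a)_k\|_2^2\le|\xi|_w^{2a}\,.
\]
\end{lemma}
\begin{IEEEproof}
Assume $|\xi|_w<\infty$, and call the left side $\Sigma$. Put
\[
q=1/w\,,\qquad\beta=\beta_1=q/a-1>1\,,\qquad b_k=1/\gamma_k(w/(1-w))\,,\qquad\eps=2\chi/7\,.
\]
For $r\ge4$ we have $\eps=0$, and all terms containing $\eps$ can be ignored. For $k\ge1$ we have $b_k\ge b_1=q-1$. If $\eps>0$, then $r=3$ and $\bw<1/4$, so that $b_k\ge b_1(2k+1)/3$. For $a=1$ these bounds give $\beta_k\le b_k$, which is the claim. We assume $a>1$ and write $y=\xi-1$.

\emph{Reduction to a scalar function.} Let $\psi(x)=x^a-1-a(x-1)$. Define $\Psi$ by $\Psi''(x)=(x^{a-1}-1)^2$ and $\Psi(1)=\Psi'(1)=0$. We claim that
\begin{equation}
\psi^2\le4a^2\Psi\quad\mbox{on }(0,\infty)\,.\label{eq:Psi}
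\end{equation}
Indeed, $R_0=4a^2\Psi-\psi^2$ satisfies $R_0''=2ax^{a-2}R_1$, where
\[
R_1=x^a+ax^{2-a}+a(a-3)x-(a-1)^2\,,\qquad R_1''=a(a-1)x^{-a}(x^{2a-2}+a-2)\,.
\]
Both $R_0$ and $R_1$ vanish at $1$, together with their first derivatives. The set $\{R_1''\ge0\}$ is an interval containing $[1,\infty)$. On this interval $R_1\ge0$, and to its left $R_1$ is concave. Hence $\{R_1\ge0\}$ is such an interval too, and by the same argument so is $\{R_0\ge0\}$. Finally $R_0(0+)=(a-1)^3/(a+1)>0$, which proves (\ref{eq:Psi}).

For $k\ge2$ we have $(\xi^a)_k=\psi(\xi)_k+ay_k$, and
\begin{equation}
(\beta_k-\beta)\|(\xi^a)_k\|_2^2\le\frac{\eps\beta}{2}\|\psi(\xi)_k\|_2^2+\eps a(b_k-b_1)\|y_k\|_2^2\,.\label{eq:High}
\end{equation}
This is trivial for $\eps=0$. Otherwise it follows from the Cauchy--Schwarz inequality, because $b_1\ge a\beta$ gives
\[
(\beta_k-\beta)\Big(\frac2{\eps\beta}+\frac a{\eps(b_k-b_1)}\Big)\le\frac{7(k+2)(4k-1)}{8(2k+1)^2}\le1\,.
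\]
The last step is $4k^2-17k+22\ge0$. We also have
\begin{align*}
\Big(\int\xi^a\Big)^2+\beta\,{\rm Var}(\xi^a)&\le\int\big\{1+2(\xi^a-1)+\beta(\xi^a-1)^2\big\}\,,\\
\sum_{k\ge2}(b_k-b_1)\|y_k\|_2^2&=|y|_w^2-(q-1)\int y^2+(q-2)\Big(\int y\Big)^2\,.
\end{align*}
Combining these with (\ref{eq:Psi}) and (\ref{eq:High}), we obtain
\begin{equation}
\Sigma\le\int h(\xi)+\eps a|y|_w^2+\eps a(q-2)\Big(\int y\Big)^2\,,\label{eq:Scalar}
\end{equation}
where $h(x)=1+2(x^a-1)+\beta(x^a-1)^2+\eps a(q-1)\{2\Psi(x)-(x-1)^2\}$.

\emph{A pointwise bound.} With $\mu=(a-1)(\beta-1)/(q-1)>0$, the weighted arithmetic-geometric mean inequality gives
\[
\frac{h''(x)}{2a(q-1)}=(1+\mu+\eps)x^{2a-2}-\mu x^{a-2}-2\eps x^{a-1}\le(1-\eps)x^{\theta(q-2)}\,.
\]
Here $\theta>0$ is defined by
\begin{equation}
(1-\eps)\theta(q-2)=2(a-1)+a\mu=(a-1)(3-s)\,,\qquad s\equiv\frac{2a-1}{q-1}\,.\label{eq:Theta}
\end{equation}
Since $(2a-2)/(q-2)\le s\le2\bw<1$, we get $(1-\eps)\theta\le\bw(3-2\bw)<1$. We claim that
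\begin{equation}
\theta<1\,,\qquad2(1-\theta)^2\ge\frac{3\eps}{1-\eps}\,.\label{eq:ThetaSmall}
\end{equation}
This is clear for $\eps=0$. Otherwise $\bw<1/4$ and $1-\eps=(5+\bw)/(7(1-\bw))$, so
\[
\theta\le\tfrac75\bw(3-2\bw)(1-\bw)\le\tfrac{21}5\bw-\tfrac{63}{10}\bw^2\le\tfrac3{20}+\tfrac{12}5\bw<1\,.
\]
Thus $(1-\theta)^2\ge\frac34-\theta\ge\frac35(1-4\bw)$, while $\eps/(1-\eps)\le\frac25(1-4\bw)$. This proves (\ref{eq:ThetaSmall}).

Now use $x^\theta\le1+\theta(x-1)$ in the bound on $h''$, and integrate twice from $x=1$:
\begin{equation}
h(1+y)\le1+2ay+\frac{2a(1-\eps)}{q\theta^2}\big\{(1+\theta y)^q-1-q\theta y\big\}\,.\label{eq:Pointwise}
\end{equation}

\emph{Choice of scale.} The statement is homogeneous in $\xi$. As $\theta<1$, we can rescale $\xi$ so that $|1+\theta y|_w=1$. Then $\int(1+\theta y)^q\le1$ by (\ref{eq:HLS}). Let $\zeta=-\int y\le1$. The normalization says that $|y|_w^2=2\zeta/\theta$, and therefore
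\[
U\equiv|\xi|_w^2-1=2\zeta(1-\theta)/\theta\ge0\,.
\]
Substituting (\ref{eq:Pointwise}) into (\ref{eq:Scalar}) gives $\Sigma\le1+aU+\eps a(q-2)\zeta^2$. On the other hand, Taylor's formula, Jensen's inequality and $1+U/3\le1/\theta$ give
\[
(1+U)^a-1-aU\ge a(a-1)\int_0^U\frac{U-x}{1+x}\,{\rm d}x\ge\frac{a(a-1)U^2}{2(1+U/3)}\ge\frac{2a(a-1)(1-\theta)^2}{\theta}\,\zeta^2\,.
\]
By (\ref{eq:Theta}) and (\ref{eq:ThetaSmall}), the right side is at least $\eps a(q-2)\zeta^2$. Hence $\Sigma\le(1+U)^a$.
\end{IEEEproof}

Consider now a channel $Q(y|t)$ with finitely many outputs, and with output law $Q(y)$. A second moment involves two copies of the factors, so each vertex carries a point of $S^2$. Each edge carries the Markov kernel
\[
\cK\big((u,u'),(v,v')\big)=\sum_y\frac{Q(y|\<u,v\>)\,Q(y|\<u',v'\>)}{Q(y)}\,.
\]
By the Funk--Hecke formula, $\cK$ multiplies $F_{kl}$ by $\Lambda_{kl}=\E\{\E\{P_k(T)|Y\}\E\{P_l(T)|Y\}\}$. Note that
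\begin{equation}
\Lambda_{00}=1\,,\qquad\Lambda_{k0}=\Lambda_{0k}=0\ \ (k\ge1)\,,\qquad\Lambda_{kl}^2\le\lambda_k\lambda_l\,.\label{eq:Lambda}
\end{equation}
A \emph{coupling} is a regular probability density $\pi$ on $S^2$ whose two marginals are uniform. For couplings $\pi,\pi'$ set
\[
D(\pi)=\int\pi\log\pi\,,\qquad\cE(\pi,\pi')=\sup_\mu\int\mu\log\frac{\cK\cdot(\pi\otimes\pi')}{\mu}\,,
\]
where $\mu$ runs over the densities on $S^2\times S^2$ with marginals $\pi$ and $\pi'$. In the exponent of the second moment, each vertex will contribute $-D$ and each edge $\cE$.

\begin{propo}\label{propo:Split}
Assume ${\sf C}(\tau)$ and let $\lambda=\tau/r$. There are convex functionals $J_w$, $w\in(0,1)$, on the set of couplings such that
\begin{align}
\cE(\pi,\pi')&\le J_w(\pi)+J_{w'}(\pi')&&\mbox{if }\ \frac w{1-w}\cdot\frac{w'}{1-w'}=\lambda^2\,,\label{eq:Edge}\\
\sum_eJ_{w_e}(\pi)&\le D(\pi)&&\mbox{for any finite family with }\sum_ew_e\le1\,.\label{eq:Vertex}
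\end{align}
\end{propo}
\begin{IEEEproof}
For $w\le1/2$ let $\cG_w=\frac12(\Gamma_w\otimes I+I\otimes\Gamma_w)$ and $[F]_w^2=\<F,\cG_wF\>$. For any $w$, let $w'$ be its partner in (\ref{eq:Edge}). If $w>1/2$, then $w'<1/2$. Define $J_w(\pi)=\sup_{\xi\in\cB_w}\int\pi\log\xi$, where
\[
\cB_w=\begin{cases}\{\cG_wF:\ F\mbox{ regular},\ [F]_w\le1\}&\mbox{if }w\le1/2\,,\\
\{\cK F:\ F\mbox{ regular},\ [F]_{w'}\le1\}&\mbox{if }w>1/2\,.\end{cases}
\]
This is a supremum of linear functionals, hence convex.

\emph{Test functions.} Let $w\le1/2$, let $\pi$ be a coupling, and let $\delta>0$. We claim that there is a regular $F$ with
\begin{equation}
[F]_w=1\,,\qquad\int\pi\log(\pi/F)\le J_w(\pi)+\delta\,.\label{eq:Test}
\end{equation}
For $\eta>0$, the map $\log F\mapsto(1+\eta)^{-1}\log(\pi/\cG_wF)$ is a contraction of $L^\infty$, since $\cG_w$ is Markov. Its fixed point satisfies
\[
F\,\cG_wF=\pi F^{-\eta}\,,\qquad\|\eta\log F\|_\infty\le\|\log\pi\|_\infty\,.
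\]
So $F\,\cG_wF$ is bounded above and below, uniformly in $\eta$. As $\int\cG_wF=\int F\le[F]_w$, both $\int F$ and $\int1/F$ stay bounded. Therefore $\eta\log F\to0$ boundedly and in $L^1$ as $\eta\to0$. It follows that $[F]_w\to1$ and $\int\pi\log(\pi/F)-\int\pi\log\cG_wF\to0$. Normalizing $F$ gives (\ref{eq:Test}).

\emph{Proof of (\ref{eq:Edge}).} By Jensen's inequality, for any regular $F,F'$,
\[
\cE(\pi,\pi')\le\log\<F,\cK F'\>+\int\pi\log(\pi/F)+\int\pi'\log(\pi'/F')\,.
\]
If $w,w'\le1/2$, choose $F$ and $F'$ by (\ref{eq:Test}). Let $g=w/(1-w)$ and $g'=w'/(1-w')$. By (\ref{eq:Lambda}) and parts (a) and (b) of Lemma \ref{lemma:Multipliers},
\[
\Lambda_{kl}^2\le\frac{\gamma_k(g)+\gamma_l(g)}2\cdot\frac{\gamma_k(g')+\gamma_l(g')}2\,.
\]
Hence $\<F,\cK F'\>\le[F]_w[F']_{w'}=1$. If instead $w>1/2$, choose $F'$ by (\ref{eq:Test}) and set $F=\pi/\cK F'$. Then $\<F,\cK F'\>=1$ and $\pi/F\in\cB_w$. The case $w'>1/2$ is symmetric. Now let $\delta\to0$.

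\emph{Proof of (\ref{eq:Vertex}) when all $w_e\le1/2$.} The marginals of $\pi$ are uniform, so almost every row and column of $\pi^{1-w}$ has unit norm in $L^{1/(1-w)}(S)$. Applying (\ref{eq:HLS}) to each of them gives $[\pi^{1-w}]_w\le1$. For $\xi=\cG_wF\in\cB_w$, the Jensen and Cauchy--Schwarz inequalities yield
\[
\int\pi\log\xi-wD(\pi)\le\log\<\pi^{1-w},\cG_wF\>\le0\,.
\]
Thus $J_w\le wD$, and we sum over $e$.

\emph{Proof of (\ref{eq:Vertex}) when some $w_0>1/2$.} Put $\bw=1-w_0$ and $\kappa=\bw/(1-\bw)$, so that $w_0'/(1-w_0')=\kappa\lambda^2$. Fix $H\in\cB_{w_0}$. By (\ref{eq:Lambda}) and parts (a) and (c) of Lemma \ref{lemma:Multipliers}, every $\Xi\in L^2(S^2)$ satisfies
\begin{equation}
\<H,\Xi\>^2\le\sum_{k,l}\frac{2\Lambda_{kl}^2}{\gamma_k(\kappa\lambda^2)+\gamma_l(\kappa\lambda^2)}\|\Xi_{kl}\|_2^2\le\sum_{k,l}\min(\beta_k,\beta_l)\|\Xi_{kl}\|_2^2\,.\label{eq:H}
\end{equation}
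In particular $\int H\le1$, and so $J_{w_0}\le D$.

Let $w\le\bw$, $a=\bw/w$ and $\xi=\cG_wF\in\cB_w$. Write $(\Gamma_w\otimes I)F=A(u')\xi_1$ and $(I\otimes\Gamma_w)F=B(u)\xi_2$, where $|\xi_1(\cdot,u')|_w=|\xi_2(u,\cdot)|_w=1$. Then $\frac12\int(A^2+B^2)=[F]_w^2\le1$. By convexity,
\[
\xi^a\le\Big(\frac{A+B}2\Big)^{a-1}\Xi\,,\qquad\Xi\equiv\frac{A\xi_1^a+B\xi_2^a}2\,.
\]
Inequality (\ref{eq:H}), with Lemma \ref{lemma:Power} applied for each fixed $u'$, gives $\<H,A\xi_1^a\>\le\|A\|_2$. Likewise $\<H,B\xi_2^a\>\le\|B\|_2$. Hence $\<H,\Xi\>\le1$. Since the marginals of $\pi$ are uniform, we also have $\int\pi\log\frac{A+B}2\le\log\int\frac{A+B}2\le0$. Therefore
\[
\int\pi\log(H\xi^a)\le\int\pi\log(H\Xi)\le D(\pi)+\log\<H,\Xi\>\le D(\pi)\,.
\]
We have shown that $J_{w_0}+(\bw/w_e)J_{w_e}\le D$ for every $e\neq0$. Average these inequalities with weights $w_e/\bw$, and give the remaining weight to $J_{w_0}\le D$.
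\end{IEEEproof}

%------------------------------------------------------------
\subsection{The effect of missing entries}

\begin{lemma}\label{lemma:Missing}
If the channel has finitely many outputs and satisfies ${\sf C}(\tau)$, and if $d\tau<r$, then $\E\Delta(G)=o(n)$.
\end{lemma}
\begin{IEEEproof}
We may assume that $Q(y|t)$ is continuous and positive. Indeed, apply the heat semigroup of $S$ to $Q(y|\<\cdot,v\>)$ for a short time. This preserves $Q(y)$ and does not increase any $\lambda_k$. The new kernel is close to the old one in $L^1$, so the outputs can be coupled to differ on each edge with arbitrarily small probability. By Fano's inequality, $\Delta(G)/n_E$ changes by an arbitrarily small amount. Put $\lambda=\tau/r$.

\emph{Weights.} For a directed edge let $Z_0=1$ and $Z_{\ell+1}(v\to u)=\sum Z_\ell(x\to v)$. The sum is over the edges at $v$ other than the given one, so $Z_\ell$ counts non-backtracking walks. Fix an even $L\ge2$ and a bound $B$. The \emph{class} of an edge consists of the list $(Z_\ell)_{\ell\le L}$ from row to column and the same list from column to row. We \emph{retain} a class if $\max_{\ell\le L}Z_\ell\le B$ and $\lambda^LZ_L\le1$ in both directions.

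On the limiting tree $\E Z_L=d^L$, and $d\lambda<1$. Taking $L$ and then $B$ large makes the expected fraction of other edges arbitrarily small. Deleting an edge changes $\Delta$ by at most the logarithm of the number of outputs. It is therefore enough to show that $\E\Delta(E')=o(n)$, where $E'$ is the set of retained edges.

Let $R=\sum_{\ell<L}\lambda^\ell Z_\ell$. Give the end $v$ of a retained edge $e=uv$ the weight
\[
w_{e,v}=\frac{\lambda R(u\to v)}{\lambda R(u\to v)+R(v\to u)}\in(0,1)\,.
\]
The two weights of $e$ depend only on its class, and they are related as in (\ref{eq:Edge}). Summing over the other edges at $v$,
\[
R(v\to u)=1-\lambda^LZ_L(v\to u)+\lambda\sum R(x\to v)\ge\lambda\sum R(x\to v)\,.
\]
So $w_{e,v}$ is at most $R(u\to v)$ divided by the sum of $R$ over all edges entering $v$. Hence
\begin{equation}
\sum_{e\in E',\,e\ni v}w_{e,v}\le1\quad\mbox{for every vertex }v\,.\label{eq:Budget}
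\end{equation}

\emph{Conditioning.} Permute the column endpoints among the edges of each retained class. This changes no class. To see it, suppose inductively that the value of $Z_\ell$ leaving each half-edge is unchanged. The value entering it is then unchanged too, because its old and new partners have the same class. The recursion gives the claim for $\ell+1\le L$.

The multigraphs thus split into orbits of these permutations, and we condition on an orbit. The half-edges of each retained class are now matched uniformly, independently across classes. The \emph{type} of a vertex consists of its side and its number of half-edges in each retained class. Types are fixed by the orbit. The numbers of types and of retained classes are bounded independently of $n$. Let $n_\ty$ and $n_\cl$ count the vertices of type $\ty$ and the edges of class $\cl$. Let $k_{\ty\cl}$ be the number of half-edges of class $\cl$ at a vertex of type $\ty$.

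\emph{Second moment.} Fix $\delta>0$. Partition $S$ into finitely many cells of positive measure, so that $\log\cK$ varies by at most $\delta$ on each product of four cells. Let $\cT$ be the set of factor configurations in which, for each type and cell, the number of factors is within $n^{2/3}$ of its mean. Then $\prob(\cT)\to1$. Let $\cL$ be the likelihood ratio of $(Y_e)_{e\in E'}$ with respect to the product law $Q$. Let $\cL_\cT$ be the same integral over the factors, restricted to $\cT$. Then $\E_Q\cL_\cT^2=\int_{\cT\times\cT}\prod_{e\in E'}\cK$.

Given two configurations and the matchings, let $\pi_\ty$ be the histogram of the vertices of type $\ty$. It is a density on $S^2$ that is constant on products of cells. Let $\mu_\cl$ be the histogram of the edges of class $\cl$ on $S^2\times S^2$. Its marginals $\pi_\cl,\pi'_\cl$ satisfy
\begin{equation}
n_\cl\pi_\cl=\sum_{\mbox{\scriptsize row types }\ty}n_\ty k_{\ty\cl}\pi_\ty\,,\qquad
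n_\cl\pi'_\cl=\sum_{\mbox{\scriptsize column types }\ty}n_\ty k_{\ty\cl}\pi_\ty\,.\label{eq:Marginals}
\end{equation}
A given $\pi_\ty$ has probability at most $e^{-n_\ty D(\pi_\ty)}$. Given the configurations, Stirling's formula shows that a uniform matching produces $\mu_\cl$ with probability at most $n^{O(1)}\exp\{-n_\cl\int\mu_\cl\log(\mu_\cl/(\pi_\cl\otimes\pi'_\cl))\}$. There are polynomially many histograms. Averaging over the matchings, we get
\[
\E\,\E_Q\cL_\cT^2\le n^{O(1)}e^{\delta n_E}\max e^{\Phi}\,,\qquad
\Phi=\sum_\cl n_\cl\int\mu_\cl\log\frac{\cK\cdot(\pi_\cl\otimes\pi'_\cl)}{\mu_\cl}-\sum_\ty n_\ty D(\pi_\ty)\,.
\]

Suppose first that every $\pi_\ty$ is a coupling. Write $w_{\cl,\ty}$ for the weight of class $\cl$ on the side of $\ty$. By (\ref{eq:Edge}), (\ref{eq:Marginals}) and convexity, followed by (\ref{eq:Vertex}) and (\ref{eq:Budget}),
\[
\Phi\le\sum_\ty n_\ty\Big\{\sum_\cl k_{\ty\cl}J_{w_{\cl,\ty}}(\pi_\ty)-D(\pi_\ty)\Big\}\le0\,.
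\]
In general, $\Phi/n$ is a continuous function of the counts divided by $n$, and these range over a compact set. At any limit point as $n\to\infty$, each $\pi_\ty$ of positive mass has uniform marginals, by the definition of $\cT$. Mixing all histograms with the same small multiple of the uniform density makes them regular and preserves (\ref{eq:Marginals}). Hence $\max\Phi\le o(n)$, uniformly over orbits.

Under the true law we now have
\[
\prob\big(\cT,\ \cL_\cT>e^{2\delta n_E}\big)\le e^{-2\delta n_E}\,\E\,\E_Q\cL_\cT^2\to0\,.
\]
The ratio $\cL_\cT/\cL$ is the posterior probability of $\cT$, and it tends to one in probability. Since $\log\cL\le Cn$ always, $\E\Delta(E')=\E\log\cL\le2\delta n_E+o(n)$. Finally, $\delta$ was arbitrary.
\end{IEEEproof}

%------------------------------------------------------------
\subsection{The effect of infinite precision}

The noiseless case does not follow by letting $\sigma\to0$, since exact entries might carry information at scales that vanish with $n$. The next lemma excludes this.

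\begin{lemma}\label{lemma:Precision}
Equation (\ref{eq:Goal}) holds in each of the following cases:
\begin{itemize}
\item[(a)] $I(T;Y)<\infty$, condition ${\sf C}(\tau)$ holds, and $d\tau<r$;
\item[(b)] $Y=T$ and $d<r$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\overline Y$ be a quantization of $Y$ with finitely many values, and let $\overline\Delta$ be the corresponding relative entropy. Quantization does not increase any $\lambda_k$. Lemma \ref{lemma:Missing}, with $\tau=1$ in case (b), therefore gives $\E\overline\Delta(G)=o(n)$. By the chain rule, for any set of edges $E'$,
\begin{equation}
\Delta(E')\le\overline\Delta(G)+\sum_{e\in E'}I\big(Y_e;Y_{E'\setminus e}\,\big|\,\overline Y_e\big)\,.\label{eq:Quantize}
\end{equation}
In case (a), each summand is at most $I(T;Y)-I(T;\overline Y)$. This is arbitrarily small for a suitable quantization.

For (b), first drop the edges that repeat an earlier edge. Their expected number is $O(1)$, and the remaining $\iota_k$ are unchanged. We write $x_v$ for the factor at vertex $v$.

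\emph{Peeling.} In odd rounds delete all rows of current degree at most $r-1$, and in even rounds all such columns. A vertex \emph{owns} the edges that it has when it is deleted, and their other endpoints are its \emph{parents}. Descendants are defined accordingly. Stop after $2\ell$ rounds, and let $V_\ell$ be the set of survivors. All descendants of a vertex lie within distance $2\ell$ of it.

On a tree, a survivor is the root of a complete $(r-1)$-ary subtree of depth $\ell$. On the limiting tree, the probabilities $a_\ell,b_\ell$ that a row and a column root such a subtree obey
\[
a_{\ell+1}=\varphi(db_\ell/\sqrt\alpha)\,,\qquad b_{\ell+1}=\varphi(d\sqrt\alpha\,a_\ell)\,,\qquad\varphi(z)=\prob\{{\rm Poisson}(z)\ge r-1\}\,.
\]
We claim that $\varphi(z)\le z/r$. For $0<z<r$, with $p_j$ the Poisson weights,
\[
z-r\varphi(z)\ge(r-2)p_{r-2}-p_{r-1}+p_{r+1}=p_{r-1}\Big\{\frac{(r-2)(r-1)}z-1+\frac{z^2}{r(r+1)}\Big\}\,.
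\]
The first term in braces is at least one, unless $r=3$ and $z\in(2,3)$. In that case the braces are at least $\frac23-1+\frac13=0$. This proves the claim, and so $a_{\ell+2}\le(d/r)^2a_\ell$, and likewise for $b_\ell$. Since also $\varphi(z)\le z^2$, both sequences tend to zero doubly exponentially.

The second moment of the size of a ball of radius $2\ell$ grows only exponentially in $\ell$. Fix $\delta>0$. By the Cauchy--Schwarz inequality, we can choose $\ell$ so that, for large $n$, the sizes of these balls summed over $V_\ell$ have expectation at most $\delta n$. Call a vertex \emph{bad} if it survives, or has more than $B$ descendants, or descends from a vertex of either kind. For $B$ large, local convergence shows that the expected number of bad vertices is at most $2\delta n$. The expected number of edges inside $V_\ell$ is at most $\delta n$.

\emph{An entropy bound.} Let $A$ be a set of deleted vertices that is closed under taking descendants. The set $E_A$ of edges touching $A$ consists exactly of the edges owned by $A$. We claim that
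\begin{equation}
\E\,D\big({\rm Law}(Y_{E_A}|x_{A^c})\,\big\|\,\rho^{\otimes E_A}\big)\le C_r|A|\,,\label{eq:Peel}
\end{equation}
where the expectation is over the factors. Apply the chain rule to the vertices of $A$ in reverse order of deletion. The variables revealed before the edges owned by $v$ do not involve $x_v$. By convexity, the term of $v$ is thus at most the expected relative entropy of $X^Tx_v$ given $X$. Here the columns of $X$ are the factors of the $j\le r-1$ distinct parents of $v$. The differential entropy of $X^Tx_v$ given $X$ equals that of $j$ coordinates of $x_v$, plus $\frac12\E\log\det X^TX$. Both are finite, which proves (\ref{eq:Peel}).

\emph{Conclusion.} Let $A$ be the set of bad deleted vertices, and let $E'$ be the set of edges owned by good vertices. Parents of good vertices are good, so $Y_{E'}$ is a function of the good factors alone. Every edge outside $E'\cup E_A$ lies inside $V_\ell$. Revealing $x_{V_\ell}$ and using (\ref{eq:Peel}), we get
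\[
\sum_{e_k\in E'\cup E_A}\iota_k\le\E\,D\big({\rm Law}(Y_{E'\cup E_A}|x_{V_\ell})\,\big\|\,\rho^{\otimes(E'\cup E_A)}\big)\le\Delta(E')+C_r|A|\,.
\]
For $e\in E'$, let $A_e$ consist of the owner of $e$ and its descendants, so that $|A_e|\le B+1$. The variable $\cZ_e=(x_{A_e^c},Y_{E_{A_e}\setminus e})$ determines all observations other than $Y_e$. By (\ref{eq:Peel}), $I(Y_e;\cZ_e)<\infty$. The summand in (\ref{eq:Quantize}) is at most $I(Y_e;\cZ_e)-I(\overline Y_e;\cZ_e)$, which tends to zero along dyadic quantizations. This quantity depends only on the graph formed by $E_{A_e}$, with $A_e$ and $e$ marked. There are finitely many such graphs, so one quantization makes all summands at most $\delta$. Altogether, the sum in (\ref{eq:Goal}) is at most $C\delta n+o(n)$, with $C$ independent of $\delta$.
\end{IEEEproof}

%------------------------------------------------------------
\subsection{Above the threshold}\label{sec:Above}

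For completeness we analyze {\sc PathSum}, following the method of \cite{HS17}.

\begin{lemma}\label{lemma:Above}
If the channel satisfies ${\sf C}(\tau_1)$ and $d\lambda_1>1$, then the conclusion of Theorem \ref{thm:Main}(b) holds. It also holds for noiseless standard Gaussian factors, with $f(y)=y$, if $d>r+2$.
\end{lemma}
\begin{IEEEproof}
Fix $i,j$. Write $\bar n=\sqrt{mn}$ and $X_\omega=\prod_{e\in\omega}X_e$. For $\ell=O(\log n)$ there are $(1-o(1))\bar n^{\ell-1}$ paths $\omega$.

The kernel $\E\{f(Y)|T=\<u,v\>\}$ is bounded by one. Its eigenvalue on linear functions is $\lambda_1$. Its operator norm is also $\lambda_1$, because $\lambda_k\le\lambda_1$ for $k\ge1$ by Lemma \ref{lemma:Multipliers}(a). The kernel $\E\{f(Y)^2|T=\<u,v\>\}$ takes values in $[0,1]$ and integrates to $\lambda_1$. So the $s$-th iterate of either kernel is bounded pointwise by $C\lambda_1^s$. Moreover,
\[
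\Theta\equiv\sum_\omega\E\{X_\omega M_{ij}\}=(1-o(1))(d\lambda_1)^\ell/\bar n\,.
\]

Let $\omega'\neq\omega$ share $s$ edges with $\omega$. Cut $\omega'$ at its visits to the vertices of $\omega$. Call the pieces that are not edges of $\omega$ \emph{detours}, and let $k\ge1$ be their number. Then $\omega'$ has $\ell-s-k$ vertices outside $\omega$. The union of the two paths consists of at most $3k+1$ internally disjoint segments, each traversed once or twice. Integrating along the segments gives
\[
|\E X_\omega X_{\omega'}|\le C^k(p\lambda_1)^{2\ell-s}\,.
\]
Given $\omega$, the path $\omega'$ is specified by the endpoints, lengths and interior vertices of its detours. So there are at most $(C\ell^3)^k\bar n^{\ell-s-k}$ choices. For $k=1$ the shared edges form an initial and a final segment, and there are at most $C(s+1)\bar n^{\ell-s-1}$ choices. With $\vartheta=1/(d\lambda_1)<1$, and including the terms $\omega'=\omega$,
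\[
\sum_{\omega,\omega'}|\E X_\omega X_{\omega'}|\le C\Theta^2\Big\{\bar n\vartheta^\ell+\sum_{s\ge0}\vartheta^s\Big(s+1+\sum_{k\ge2}(C\ell^3)^k\bar n^{1-k}\Big)\Big\}\,.
\]
This is $O(\Theta^2)$ if $\ell$ is the least odd integer with $\bar n\vartheta^\ell\le1$.

Color the vertices uniformly with $\ell+1$ colors. The sum of $X_\omega$ over the paths whose vertices have distinct colors can be computed in time $2^\ell n^{O(1)}$ \cite{AYZ95}. A given path has distinct colors with probability at least $e^{-\ell-1}$. Divide by this probability, and average over $\lceil e^{\ell+1}\rceil$ independent colorings. This gives $Z_{ij}=\sum_\omega\eta_\omega X_\omega$, where the $\eta_\omega$ are independent of the data, with $\E\eta_\omega=1$ and $\E\eta_\omega^2\le2$. Thus $\E\{Z_{ij}M_{ij}\}=\Theta$ and $\E Z_{ij}^2\le C_0\Theta^2$. The choice $c_n=1/(C_0\Theta)$ gives $\E(\hM_{ij}-M_{ij})^2\le\E M_{ij}^2-1/C_0$.

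For Gaussian factors, every iterate of the kernel $\<u,v\>$ equals $\<u,v\>$. The $s$-th iterate of $\<u,v\>^2$ is at most $(r+2)^{s-1}|u|^2|v|^2$. Each endpoint of a segment contributes a moment of $|u|$ of order at most four. The same calculation applies, with $\Theta\sim rd^\ell/\bar n$ and $\vartheta=(r+2)/d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Main}]
By Lemma \ref{lemma:Noise}, condition ${\sf C}(\tau_1)$ holds, with $\tau_1=r\lambda_1$. Part (b) is then Lemma \ref{lemma:Above}. For (a), choose $d'\in(d,1/\lambda_1)$. Lemma \ref{lemma:Precision} gives (\ref{eq:Goal}) at density $d'$, by case (a) if $\sigma>0$ and by case (b) if $\sigma=0$. Now apply Proposition \ref{propo:Reduction} with $g(y)=y$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{coro:Gauss}]
Write each factor as a length times an independent uniform direction. Reveal all the lengths, and the inner products of the directions on $E$. This can only decrease the error. The posterior mean of $M_{ij}$ is now $|u_i||v_j|$ times the posterior mean in the spherical model, and the latter is independent of the lengths. The relative error therefore equals that of the spherical model, which tends to one for $d<r$. The second claim is in Lemma \ref{lemma:Above}.
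\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Channel}]
Part (b) is Lemma \ref{lemma:Above}, and signs are covered by Lemma \ref{lemma:Noise}. For (a), consider the channel that outputs $T+W_{11}$ with probability $\delta$ and $Y$ otherwise, and reports which case occurred. It has finite mutual information, and it admits a function $g$ as in Proposition \ref{propo:Reduction}. By (\ref{eq:TauGauss}), its $k$-th coefficient is at most $(\tau_1)_k/k!+\delta/k\le(\tau_1+\delta)_k/k!$. So it satisfies ${\sf C}(\min(\tau_1+\delta,1))$. For small $\delta$, Lemma \ref{lemma:Precision}(a) and Proposition \ref{propo:Reduction} show that its error tends to one at density $d/(1-\delta)$. Discarding its Gaussian outputs leaves the original observations at density $d$.
\end{IEEEproof}

%============================================================
\begin{thebibliography}{99}

\bibitem{KM10}
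R.~H. Keshavan and A.~Montanari, ``Regularization for matrix completion,'' 2010, arXiv:1001.0279.

\bibitem{HS17}
S.~B. Hopkins and D.~Steurer, ``Efficient Bayesian estimation from few samples: community detection and related problems,'' in \emph{Proc. FOCS}, 2017.

\bibitem{KMO10}
R.~H. Keshavan, A.~Montanari, and S.~Oh, ``Matrix completion from a few entries,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, pp. 2980--2998, 2010.

\bibitem{Hariri}
E.~Hariri, ``Optimal matrix completion,'' 2026, arXiv:2611.40571.

\bibitem{Yan}
H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' 2026, arXiv:2612.05894.

\bibitem{LM19}
M.~Lelarge and L.~Miolane, ``Fundamental limits of symmetric low-rank matrix estimation,'' \emph{Probab. Theory Related Fields}, vol.~173, 2019.

\bibitem{Miolane}
L.~Miolane, ``Fundamental limits of low-rank matrix estimation: the non-symmetric case,'' 2017, arXiv:1702.00473.

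\bibitem{SKZ15}
A.~Saade, F.~Krzakala, and L.~Zdeborov\'a, ``Matrix completion from fewer entries: spectral detectability and rank estimation,'' 2015, arXiv:1506.03498.

\bibitem{BCN23}
C.~Bordenave, S.~Coste, and R.~R. Nadakuditi, ``Detection thresholds in very sparse matrix completion,'' \emph{Found. Comput. Math.}, vol.~23, 2023, arXiv:2005.06062.

\bibitem{SM22}
L.~Stephan and L.~Massouli\'e, ``Non-backtracking spectra of weighted inhomogeneous random graphs,'' \emph{Math. Stat. Learn.}, vol.~5, 2022.

\bibitem{MNS15}
E.~Mossel, J.~Neeman, and A.~Sly, ``Reconstruction and estimation in the planted partition model,'' \emph{Probab. Theory Related Fields}, vol.~162, 2015.

\bibitem{AB20}
E.~Abbe and E.~Boix-Adser\`a, ``An information-percolation bound for spin synchronization on general graphs,'' \emph{Ann. Appl. Probab.}, vol.~30, 2020.

\bibitem{PW20}
Y.~Polyanskiy and Y.~Wu, ``Application of the information-percolation method to reconstruction problems on graphs,'' \emph{Math. Stat. Learn.}, vol.~2, 2020.

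\bibitem{MSS23}
E.~Mossel, A.~Sly, and Y.~Sohn, ``Exact phase transitions for stochastic block models and reconstruction on trees,'' in \emph{Proc. STOC}, 2023.

\bibitem{BMNN16}
J.~Banks, C.~Moore, J.~Neeman, and P.~Netrapalli, ``Information-theoretic thresholds for community detection in sparse networks,'' in \emph{Proc. COLT}, 2016.

\bibitem{EMP22}
R.~Eldan, D.~Mikulincer, and H.~Pieters, ``Community detection and percolation of information in a geometric setting,'' 2020, arXiv:2006.15574.

\bibitem{AN05}
D.~Achlioptas and A.~Naor, ``The two possible values of the chromatic number of a random graph,'' \emph{Ann. of Math.}, vol.~162, 2005.

\bibitem{GSV15}
A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda, ``Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region,'' \emph{J. ACM}, vol.~62, 2015.

\bibitem{BC15}
C.~Bordenave and P.~Caputo, ``Large deviations of empirical neighborhood distribution in sparse random graphs,'' \emph{Probab. Theory Related Fields}, vol.~163, 2015.

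\bibitem{Lieb83}
E.~H. Lieb, ``Sharp constants in the Hardy--Littlewood--Sobolev and related inequalities,'' \emph{Ann. of Math.}, vol.~118, pp. 349--374, 1983.

\bibitem{Beckner93}
W.~Beckner, ``Sharp Sobolev inequalities on the sphere and the Moser--Trudinger inequality,'' \emph{Ann. of Math.}, vol.~138, pp. 213--242, 1993.

\bibitem{BJR07}
B.~Bollob\'as, S.~Janson, and O.~Riordan, ``The phase transition in inhomogeneous random graphs,'' \emph{Random Structures Algorithms}, vol.~31, 2007.

\bibitem{AYZ95}
N.~Alon, R.~Yuster, and U.~Zwick, ``Color-coding,'' \emph{J. ACM}, vol.~42, 1995.

\end{thebibliography}

\end{document}
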